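\documentclass[10pt]{article}
\usepackage[a4paper, total={7in, 9in}]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\R{\mathbb{R}}
\def\D{\mathcal{D}}
\def\PW{\mathcal{P}}
\def\A{\mathcal{A}}
\def\eps{\varepsilon}
\def\f{\varphi}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cl}{cl}
\newcommand{\Aff}{\operatorname{Aff}_+(\R)}

\title{Globally hyperbolic homogeneous spacetimes\\ with the strong energy condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider simply connected, globally hyperbolic homogeneous spacetimes of any dimension, without assuming geodesic completeness. If the Ricci curvature is nonnegative on timelike vectors, such a spacetime has a parallel timelike or lightlike vector field. The Ricci-flat ones are classified: they are Minkowski space and an explicit family of incomplete plane waves. This is a Lorentzian counterpart of the Alekseevskii--Kimel'fel'd theorem.
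\end{abstract}

\tableofcontents

\section{Introduction}

A homogeneous Riemannian manifold is complete, and if it is Ricci-flat, then it is flat \cite{AK}. Both statements fail for Lorentzian metrics. Here the usual substitute for completeness is global hyperbolicity, which provides length maximizers. Sachkov \cite{Sa} showed how it is related to curvature on the group $\Aff$. Every left-invariant Lorentzian metric on this group is incomplete and has constant curvature $K$, and it is globally hyperbolic exactly when $K\ge0$. On a surface the strong energy condition means $K\le0$. So the two conditions together leave only the flat metric, which he identified with a Minkowski half-plane bounded by a lightlike line.

We show that this rigidity persists in every dimension and for every transitive isometry group. A simply connected, globally hyperbolic homogeneous spacetime with the strong energy condition has a parallel timelike or lightlike vector field (Th.~\ref{th:par}). If it is Ricci-flat, then it is Minkowski space or a plane wave on a half-space, whose parameters satisfy an explicit matrix inequality (Th.~\ref{th:vac}). Sachkov's half-plane is the two-dimensional member of this family.

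Homogeneous Ricci-flat spacetimes have long been classified in dimension four \cite[Ch.~12]{St}. The results known to us in higher dimensions concern special classes: plane waves \cite{BO,HMZ}, pp-waves \cite{GL}, nilpotent groups \cite{BT}, and compact spaces of dimension at most six \cite{C6}. The closest is the theorem of Globke and Leistner that indecomposable, Ricci-flat, locally homogeneous pp-waves are plane waves. There the parallel vector field is part of the hypothesis. Our main task is to produce it.

The Riemannian proof finds a line and applies the splitting theorem. In our setting timelike maximizers may converge to a lightlike line. Galloway's splitting theorem for such lines \cite{G2} requires null completeness, and its recent versions require timelike completeness \cite[Th.~5.1]{B1} or finite compactness \cite[Th.~4.3]{B2}. All three hypotheses fail already in a Minkowski half-space. We use homogeneity in their place.

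Section \ref{sec:lor} collects the facts we quote, and Sec.~\ref{sec:res} states the results. In Secs.~\ref{sec:curv} and \ref{sec:exist} we obtain either a splitting or a totally geodesic lightlike hypersurface. Sections \ref{sec:inf} and \ref{sec:fin} treat the cases of infinitely many and finitely many such hypersurfaces through a point. The Ricci-flat spaces are classified in Sec.~\ref{sec:vac}. Examples are given in Sec.~\ref{sec:ex}.

\section{Lorentzian geometry}\label{sec:lor}

A spacetime is a connected time-oriented Lorentzian manifold $(M,g)$ of dimension $n\ge2$ and signature $(-,+,\dots,+)$. We write $d$ for the Lorentzian distance, $I^\pm$ and $J^\pm$ for chronological and causal futures and pasts, and $p\ll q$ for $q\in I^+(p)$. The curvature is $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$, and $\Ric=Kg$ on a surface. The \emph{strong energy condition} is
\begin{equation}\label{sec}
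\Ric(X,X)\ge0\quad\text{for all timelike }X.
\end{equation}
A \emph{line} is an inextendible nonspacelike geodesic all of whose segments are length maximizers.

A globally hyperbolic spacetime has the following standard properties \cite{BEE,Es}.
\begin{itemize}
\item[(L1)] The distance $d$ is finite and continuous, and causally related points are joined by a maximizer. The set $J^+(C)\cap J^-(C')$ is compact for compact $C,C'$. Inextendible nonspacelike curves eventually leave each compact set.
\item[(L2)] If $\Ric(X,X)\ge\mu>0$ for unit timelike $X$, then $d\le\pi\sqrt{(n-1)/\mu}$.
\item[(L3)] Let $q$ be an interior point of a timelike maximizer starting at $x$. Then $r=d(\cdot,q)$ is smooth near $x$, the vector $\nabla r(x)$ is the unit initial velocity of the maximizer, and $\Hess r(\nabla r,\cdot)=0$. Under \eqref{sec}, $\Box r\ge-(n-1)/r$.
\end{itemize}

We also use four theorems.

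\begin{theorem}[\cite{G1}]\label{th:split}
A globally hyperbolic spacetime that satisfies \eqref{sec} and contains a complete timelike line is the product of $(\R,-dt^2)$ and a Riemannian manifold.
\end{theorem}

\begin{theorem}[\cite{KWW}, Th.~2]\label{th:KWW}
Let $(Q,\gamma)$ be a complete connected Riemannian manifold and $h$ a complete vector field, identified with its dual $1$-form, such that $\Ric^\gamma+\frac12L_h\gamma-\frac12h\otimes h\ge0$. Then $Q=\R^m\times N$ isometrically, $N$ contains no line, and $h$ is tangent to $N$.
\end{theorem}

\begin{theorem}[\cite{AK}]\label{th:AK}
A Ricci-flat homogeneous Riemannian manifold is flat.
\end{theorem}

\begin{theorem}[\cite{DI}]\label{th:DI}
A simply connected flat homogeneous spacetime is isometric to Minkowski space $\R^n_1$ or to an open half-space of $\R^n_1$ with lightlike boundary.
\end{theorem}

\section{Homogeneous spacetimes and plane waves}\label{sec:res}

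The universal covering of a globally hyperbolic homogeneous spacetime is again globally hyperbolic and homogeneous, so we consider simply connected spaces. A \emph{wave front} of a parallel lightlike field $k$ is the space of its integral curves in one leaf of $k^\perp$, with the Riemannian metric induced by $g$.

\begin{theorem}\label{th:par}
Let $M$ be a simply connected, globally hyperbolic homogeneous spacetime satisfying \eqref{sec}. Then at least one of the following holds:
\begin{itemize}
\item[$(1)$] $M$ has a parallel timelike vector field;
\item[$(2)$] $M$ has a parallel lightlike vector field with wave fronts $\R^m\times N$, where $m\ge0$ and $N$ is a compact homogeneous space of nonnegative Ricci curvature (possibly a point).
\end{itemize}
\end{theorem}

A \emph{plane wave} is the manifold $I\times\R\times\R^{n-2}\ni(u,v,x)$, where $I$ is an open interval, with the metric
\begin{equation}\label{pw}
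2\,du\,dv+\langle\Pi(u)x,x\rangle\,du^2+|dx|^2,\qquad \Pi(u)=\Pi(u)^T.
\end{equation}
Its Ricci tensor is $-\tr\Pi\,du^2$, and it is flat iff $\Pi=0$. For real matrices $A=-A^T$ and $B=B^T$ of size $n-2$, let $\PW(A,B)$ be the plane wave \cite{BO} with
$$
I=(0,\infty),\qquad \Pi(u)=u^{-2}\,u^{A}Bu^{-A},\qquad u^A=e^{(\ln u)A}.
$$
It is homogeneous, since it has the isometries $(u,v,x)\mapsto(\lambda u,v/\lambda,\lambda^Ax)$, $\lambda>0$, and
\begin{equation}\label{heis}
(u,v,x)\mapsto\bigl(u,\ v+c-\langle\dot\xi,x+\xi/2\rangle,\ x+\xi\bigr),\qquad \ddot\xi(u)=\Pi(u)\xi(u),\quad c\in\R.
\end{equation}

\begin{theorem}\label{th:vac}
A simply connected homogeneous spacetime is globally hyperbolic and Ricci-flat iff it is isometric, up to time orientation, to $\R^n_1$ or to a space $\PW(A,B)$ with
\begin{equation}\label{ineq}
\tr B=0,\qquad (\omega-iA)^2+B+\tfrac14\ge0\quad\text{for all }\omega\in\R.
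\end{equation}
\end{theorem}

The inequality is between Hermitian matrices. For $B=0$ we get the flat half-space. The coordinate $u$ is an affine function along geodesics of \eqref{pw}, which gives the following.

\begin{corollary}
A globally hyperbolic Ricci-flat homogeneous spacetime that is timelike or null geodesically complete is covered by Minkowski space.
\end{corollary}

From now on $M$ satisfies the hypotheses of Th.~\ref{th:par}. Let $G$ be the universal covering of the identity component of its isometry group. Fix $o\in M$. The stabilizer $G_0$ of $o$ is connected, and the metric on $M=G/G_0$ is real-analytic.

\section{Curvature}\label{sec:curv}

\begin{lemma}\label{lem:ric}
$M$ contains arbitrarily long timelike maximizers, and $\Ric$ is positive semidefinite. In particular, $\Ric(X,X)=0$ implies $\Ric(X,\cdot)=0$.
\end{lemma}
\begin{proof}
Take $b\in G$ with $o\ll bo$. Then $d(o,b^jo)\ge j\,d(o,bo)\to\infty$, and (L1) gives the maximizers. By \eqref{sec} and the S-lemma for a pair of quadratic forms \cite{PT}, there is $\mu\ge0$ with $\Ric+\mu g\ge0$ at $o$, hence everywhere. By (L2), $\mu=0$.
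\end{proof}

For $n=2$ the lemma says that $M$ is flat, and Th.~\ref{th:par} follows. So let $n\ge3$.

\section{Existence of totally geodesic lightlike hypersurfaces}\label{sec:exist}

Let $Z$ be the set of lightlike directions $\ell$ at $o$ such that $\ell^\perp$ is tangent to a germ $\Sigma_\ell$ of totally geodesic hypersurface. This hypersurface is lightlike and coincides near $o$ with $\exp_o(\ell^\perp)$. The set $Z$ is $G_0$-invariant. In this section we prove the following.

\begin{proposition}\label{pr:Z}
Either $M$ contains a complete timelike line, or $Z\neq\emptyset$.
\end{proposition}

\subsection{Unbounded isotropy}

This case is known, see \cite{Ze}. Suppose that elements $b_j\in G_0$ act on $T_oM$ with norms tending to infinity. Write each as a product of a rotation, a boost and a rotation. Along a subsequence there are lightlike hyperplanes converging to some $\ell^\perp$, on which $b_j$ converge to a linear map $b:\ell^\perp\to T_oM$ with kernel $\ell$.

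The tensor $\hat g=\exp_o^*g$ is $b_j$-invariant, so $\hat g|_{\ell^\perp}=b^*\hat g$ near $0$. Thus a constant field in the direction $\ell$ lies in the kernel of the induced metric and preserves it. This means that $\exp_o(\ell^\perp)$ is lightlike and has zero second fundamental form. So $\ell\in Z$.

\subsection{Bounded isotropy: a complete line}

In the remaining case there is a $G$-invariant future directed unit timelike field $\tau$. The Riemannian metric $g+2\tau^\flat\otimes\tau^\flat$ is invariant, hence complete. For future directed nonspacelike $X$ put $\|X\|=-g(X,\tau)$. This is comparable to the Riemannian norm, and $\|X\|\ge1$ for unit timelike $X$.

Take arclength-parametrized maximizers $\sigma_j:[-j,j]\to M$. Let $t_j$ maximize $(j-|t|)\|\dot\sigma_j(t)\|$, and put $\lambda_j=\|\dot\sigma_j(t_j)\|$. Then $(j-|t_j|)\lambda_j\ge j$, and $\|\dot\sigma_j\|\le2\lambda_j$ for $|t-t_j|\le(j-|t_j|)/2$. Translating the curves $s\mapsto\sigma_j(t_j+s/\lambda_j)$ by $G$, we get maximizers $\eta_j$ with
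$$
\eta_j(0)=o,\qquad\|\dot\eta_j(0)\|=1,\qquad\|\dot\eta_j(s)\|\le2\quad\text{for }|s|\le j/2.
$$
A subsequence converges to a geodesic $\eta:\R\to M$, which is a line by continuity of $d$. If $\eta$ is timelike, Propos.~\ref{pr:Z} holds. So let $\eta$ be lightlike. The open sets $P^\pm=I^\pm(\eta)$ are then disjoint, and $\eta\subset\partial P^-\cap\partial P^+$.

\begin{lemma}\label{lem:infty}
As $s\to+\infty$, we have $d(x,\eta(s))\to\infty$ for $x\in P^-$, and $d(\eta(-s),x)\to\infty$ for $x\in P^+$.
\end{lemma}
\begin{proof}
We prove the first claim; the second follows by time reversal. Let $\alpha=\|\dot\eta\|$. Since $\dot\alpha=-g(\nabla_{\dot\eta}\tau,\dot\eta)$ and $\nabla\tau$ is invariant, $|\dot\alpha|\le C\alpha^2$. Hence $1/\alpha\le Cs$ for $s\ge1$. For small $\eps>0$ and $s\ge1$ put $w=\eps/(s\alpha)$. Then $w=O(\eps)$ and $\dot w=O(w\alpha)=O(\eps/s)$.

Let $\Phi$ be the flow of $-\tau$, and let $c(s)=\Phi_{w(s)}(\eta(s))$. Then $c(s)\ll\eta(s)$ and $\dot c=\Phi_{w*}(\dot\eta-\dot w\tau)$. By invariance, $\Phi_w^*g=g-wL_\tau g+O(w^2)$ uniformly on $M$. Therefore
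$$
g(\dot c,\dot c)=2\dot w\alpha+2w\dot\alpha+O(w^2\alpha^2)=\frac{-2\eps+O(\eps^2)}{s^2},\qquad g(\dot c,\tau)=-\alpha\,(1+O(\eps)).
$$
So $c$ is a future directed timelike curve of infinite length. If $x\ll\eta(s_0)$ with $s_0\ge1$, then $x\ll c(s_0)$ for small $\eps$, and the claim follows.
\end{proof}

\subsection{Expansion of $\partial P^\pm$}

We follow the scheme of \cite{G2}. As in \cite{B1}, the sign of the expansion is obtained without completeness of the generators.

A \emph{ray} at $x\in\partial P^-$ is a future inextendible nonspacelike geodesic that starts at $x$ and stays in $\cl P^-$. It is lightlike, since $x\notin P^-$. Rays have two properties.
\begin{itemize}
\item[(R1)] If $x_j\to x$, $s_j\to\infty$ and $x_j\ll\eta(s_j)$, then maximizers from $x_j$ to $\eta(s_j)$ subconverge to a ray at $x$. This holds because $\eta(s_j)$ leaves each compact set. In particular, there is a ray at every point of $\partial P^-$.
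\item[(R2)] As $x\to o$, the initial directions of rays at $x$ tend to that of $\dot\eta(0)$. Otherwise a limit ray at $o$ would form a corner with $\eta$ and enter $P^+$, which is disjoint from $\cl P^-$.
\end{itemize}
Past directed rays of $\partial P^+$ have the same properties.

Choose coordinates $(t,z,y)\in\R\times\R^{n-2}\times\R$ centred at $o$ such that $\partial_t$ is future timelike, $dy(\dot\eta(0))\neq0$, and $\partial_{z_i}\perp\dot\eta(0)$ at $o$. Let $V=\{y=y_0\}$ with $y_0$ small. In this timelike hypersurface, near $o$,
$$
P^-=\{t<f_-(z)\},\qquad P^+=\{t>f_+(z)\},
$$
with Lipschitz functions $f_-\le f_+$.

If a smooth function $\psi(z)$ has $1$-jet close to zero, its graph $S_\psi\subset V$ is spacelike. It has a unique lightlike normal $k_\psi$ close to $\dot\eta(0)$ with $\|k_\psi\|=1$. For an orthonormal frame $e_i$ of $S_\psi$, the expansion is
$$
\Theta[\psi]=\sum_ig(\nabla_{e_i}k_\psi,e_i)=a^{ij}(z,\psi,D\psi)\,\psi_{ij}+b(z,\psi,D\psi).
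$$
The coefficients are smooth and $(a^{ij})$ is positive definite.

\begin{lemma}\label{lem:theta}
Let a smooth function $\psi$ touch $f_-$ from above at a point $z_0$ close to $0$. Then $D\psi(z_0)$ is small, $k_\psi$ is tangent to a ray at the point of contact, and $\Theta[\psi](z_0)\ge0$. If $\psi$ touches $f_+$ from below, the same holds with a past directed ray and with $\Theta[\psi](z_0)\le0$.
\end{lemma}
\begin{proof}
The two statements differ by time reversal, so consider $f_-$. Let $x_0$ be the point of contact and $\f=t-\psi(z)$. Adding $|z-z_0|^4$ to $\psi$, we may assume that $\f<0$ on $O\cap\cl P^-\setminus\{x_0\}$ for a compact neighbourhood $O$ of $x_0$ in $V$.

Put $d_j=d(\cdot,\eta(j))$. Let $x_j$ maximize $\f-1/d_j$ on $O$, where the value is $-\infty$ if $d_j=0$. By Lemma \ref{lem:infty} the maxima tend to $0$. Both terms are nonpositive at $x_j$, so
$$
x_j\to x_0,\qquad d_j(x_j)\to\infty.
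$$
Let $q_j$ be the midpoint of a maximizer from $x_j$ to $\eta(j)$, and let $\rho=d(\cdot,q_j)+d(q_j,\eta(j))$. Near $x_j$ this function is smooth and $\rho\le d_j$, with equality at $x_j$. Hence the restriction of $\f-1/\rho$ to $V$ has a local maximum at $x_j$. By (L3), $\Box\rho\ge-2(n-1)/\rho$ at $x_j$.

Put $k_j=\rho^{-2}\nabla\rho(x_j)$. The first order condition reads $g(k_j,\cdot)=-d\f$ on $TV$. In particular $g(k_j,\partial_t)=-1$, so the timelike vectors $k_j$ are bounded. Let $k_j\to k\ne0$ along a subsequence. The vector $k$ is normal to $S_\psi$, and it is tangent to a ray by (R1). By (R2), $D\psi(z_0)$ is small and $k$ is a positive multiple of $k_\psi$.

Extend $\f$ off $V$ so that $\nabla\f(x_0)=-k$. Then $\nabla(\f-1/\rho)(x_j)\to0$. So the second fundamental form of $V$ contributes only $o(1)$ to the second order condition, which becomes
\begin{equation}\label{second}
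\Hess\f+\rho^{-2}\Hess\rho-2\rho\,d\f^2\le o(1)\quad\text{on bounded subsets of }T_{x_j}V.
\end{equation}
Choose a bounded orthonormal basis $e_0,\dots,e_{n-2}$ of $T_{x_j}V$ with $e_0$ future timelike and $d\f(e_i)=0$ for $i\ge1$. Then $e_i\perp\nabla\rho$ for $i\ge1$, and $\kappa=-g(e_0,\nabla\rho)=\rho^2d\f(e_0)\ge c\rho^2$ with $c>0$. The vector $e_0-\kappa\nabla\rho$ is orthogonal to $\nabla\rho,e_1,\dots,e_{n-2}$ and has square $\kappa^2-1$. As $\Hess\rho(\nabla\rho,\cdot)=0$,
$$
\Box\rho=\sum_{i\ge1}\Hess\rho(e_i,e_i)+\frac{\Hess\rho(e_0,e_0)}{\kappa^2-1}.
$$
By \eqref{second}, $\rho^{-2}\Hess\rho(e_0,e_0)\le C\rho$. Applying \eqref{second} to the other $e_i$, we get
$$
\sum_{i\ge1}\Hess\f(e_i,e_i)\le\frac{2(n-1)}{\rho^3}+\frac{C\rho}{\kappa^2-1}+o(1)\longrightarrow0.
$$
Since $\f$ vanishes on $S_\psi$ and $\nabla\f(x_0)=-k$, the left side tends to a positive multiple of $-\Theta[\psi](z_0)$.
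\end{proof}

\subsection{Maximum principle}

\begin{lemma}\label{lem:max}
For $y_0=0$ the functions $f_-$ and $f_+$ coincide and are smooth near $0$.
\end{lemma}
\begin{proof}
Fix a small $r>0$. Let $\sigma$ be a ray with $\|\dot\sigma(0)\|=1$ at a point $x\in V\cap\partial P^-$ near $o$. By (R2), $\sigma(r)$ is close to $\eta(r)$. The local past light cone of $\sigma(r)$ lies in $\cl P^-$, and it cuts $V$ along a graph through $x$ with uniform $C^2$ bounds. These graphs support $f_-$ from below, so $f_-$ is semiconvex. Likewise $f_+$ is semiconcave.

Thus $w=f_+-f_-\ge0$ is semiconcave, and $w(0)=0$. Almost everywhere both $f_\pm$ have second order expansions, and there Lemma \ref{lem:theta} gives $\Theta[f_-]\ge0\ge\Theta[f_+]$. If also $D^2w\ge-\mathrm{Id}$ at such a point, then both $D^2f_\pm$ are bounded by a fixed constant. Subtracting the inequalities, we get
\begin{equation}\label{ell}
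a^{ij}w_{ij}\le C(w+|Dw|),
\end{equation}
where $a^{ij}=a^{ij}(z,f_+,Df_+)$ is uniformly elliptic.

Suppose that $w$ does not vanish identically near $0$. Then there is a small ball $\{|z-z_1|\le r_1\}$ on which $w>0$ except at one boundary point $z_*$. Put $\beta=e^{-\Lambda|z-z_1|^2}-e^{-\Lambda r_1^2}$. For large $\Lambda$ we have
$$
a^{ij}\beta_{ij}\ge C(|\beta|+|D\beta|)+c,\qquad c>0,
$$
on a small ball $O$ centred at $z_*$. For small $\eps>0$ the function $w-\eps\beta$ is positive on $\partial O$ and zero at $z_*$. So it has an interior minimum point, at which $w\le\eps\beta$.

By Jensen's lemma \cite[Lemma A.3]{CIL}, this point is a limit of points where both $f_\pm$ have second order expansions, $D(w-\eps\beta)=o(1)$ and $D^2(w-\eps\beta)\ge-o(1)$. For small $\eps$ inequality \eqref{ell} applies at these points. It gives $\eps c\le o(1)$, a contradiction.

Hence $f=f_-=f_+$ near $0$. This function is $C^{1,1}$ and solves $\Theta[f]=0$ almost everywhere, so it is smooth by elliptic regularity.
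\end{proof}

\begin{proof}[Proof of Propos.~$\ref{pr:Z}$]
Let $\Sigma$ be the germ of lightlike hypersurface formed by the geodesics through $S_f$ in the direction $k_f$. By Lemma \ref{lem:theta} with $\psi=f$, their future halves lie in $\cl P^-$ and their past halves lie in $\cl P^+$. Since $J^\pm(\cl P^\pm)\subset\cl P^\pm$, we get $\Sigma\subset\partial P^-\cap\partial P^+$. So for every small $y_0$ the common graph of $f_\pm$ is the smooth surface $\Sigma\cap V$. By Lemma \ref{lem:theta} again, $\Sigma$ has zero expansion. The Raychaudhuri equation and $\Ric\ge0$ show that $\Sigma$ is totally geodesic.
\end{proof}

\section{The case of infinite $Z$}\label{sec:inf}

Zeghib showed that infinitely many totally geodesic lightlike hypersurfaces through each point lead to local warped products \cite[Part II, Th.~1.1]{Ze}. The first two steps below adapt his argument.

\begin{proposition}\label{pr:inf}
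If $Z$ is infinite, then $M$ has a parallel timelike vector field.
\end{proposition}
\begin{proof}
Represent lightlike directions by vectors in a fixed spacelike affine hyperplane of $T_oM$. In normal coordinates, $\ell\in Z$ iff the Christoffel symbols satisfy $\Gamma_X(Y,Y)\in\ell^\perp$ for small $X,Y\in\ell^\perp$. Each Taylor term gives an algebraic condition on $\ell$, so $Z$ is real algebraic. Hence it has a relatively open subset $U$ that is an analytic submanifold diffeomorphic to a ball of positive dimension.

Let $E_o$ be the span of $U$. It is a Lorentzian subspace of dimension $p\ge3$. By analyticity each nonempty open subset of $U$ spans $E_o$, so elements of $G_0$ near the identity preserve $E_o$. Thus $E_o$ extends to a $G$-invariant distribution $E$.

\emph{Second fundamental forms.} Let $\ell\in U$ and $bo\in\Sigma_\ell$, with $b\in G$ near the identity. The normal of $b^{-1}\Sigma_\ell$ at $o$ belongs to $Z$ and is close to $\ell$, so it belongs to $U$. Therefore $E^\perp$ is tangent to $\Sigma_\ell$ near $o$. For every section $Y$ of $E^\perp$ this gives
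$$
g(\nabla_XY,\ell)=0,\qquad X\in\ell^\perp,\quad\ell\in U.
$$
Taking $X\in E^\perp$, we see that $E^\perp$ is integrable and totally geodesic. Taking $X\in E$, we see that each $\ell\in U$ is an eigenvector of the adjoint of $X\mapsto(\nabla_XY)^E$. The eigenvalue is constant on the connected set $U$. Hence $(\nabla_XY)^E=g(\zeta,Y)X$ for $X\in E$, where $\zeta$ is an invariant section of $E^\perp$. So $E$ is integrable, with second fundamental form $-g\otimes\zeta$.

\emph{Curvature.} Let $\xi$ be a nowhere zero analytic vector field on $U$. None of the analytic functions $\det(\ell_1,\dots,\ell_{p-1},\xi(\ell_i))$ on $U^{p-1}$ vanishes identically, since the pair $\ell_i,\xi(\ell_i)$ can be completed to a basis of $E_o$ by elements of $U$. Choose a point where all of them are nonzero. By the implicit function theorem, every $X$ in some open subset of $E_o$ is orthogonal to $p-1$ independent vectors $\ell_i\in U$. Such an $X$ is spacelike.

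The self-adjoint operator $R(\cdot,X)X$ preserves each $\ell_i^\perp$, so the $\ell_i$ are its eigenvectors. They are pairwise nonorthogonal, so their eigenvalues agree. Thus
$$
R(X',X)X=c(X)\bigl(g(X,X)X'-g(X,X')X\bigr),\qquad X'\in E_o.
$$
Comparing two such vectors that span a nondegenerate plane, we see that $c$ is constant. The identity is then polynomial, so it holds for all $X\in E_o$. By polarization, $R$ agrees on triples of vectors of $E$ with the tensor of constant curvature $c$. The Codazzi equation gives $(\nabla_X\zeta)^{E^\perp}=0$, that is, $\nabla_X\zeta=|\zeta|^2X$ for $X\in E$.

\emph{Energy condition.} The volume form $\Omega$ of $E$, extended by zero on $E^\perp$, satisfies $d\Omega=p\,\zeta^\flat\wedge\Omega$. Hence $d\zeta^\flat\wedge\Omega=0$, and $\nabla\zeta$ restricts to a symmetric operator on $E^\perp$. So $\zeta^\flat$ is closed. As $|\zeta|$ and $\dv\zeta$ are constant, the Bochner formula gives
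$$
0=\Ric(\zeta,\zeta)+\tr(\nabla\zeta\circ\nabla\zeta)\ge p\,|\zeta|^4.
$$
Thus $\zeta=0$ and $E$ is parallel. Now $\Ric|_E=(p-1)c\,g|_E$ is semidefinite, so $c=0$. The bundle $E$ is flat and $M$ is simply connected, so $E$ has a parallel timelike section.
\end{proof}

\section{The case of finite $Z$}\label{sec:fin}

Let $Z$ be finite and nonempty, and fix $\ell\in Z$. The connected group $G_0$ fixes $\ell$, which therefore extends to an invariant line field $L$. Since $\ell$ is isolated in $Z$, the normal of $\Sigma_\ell$ coincides with $L$ near $o$. So $\D=L^\perp$ is integrable, with totally geodesic leaves. We call the leaves of $L$ \emph{generators}.

\subsection{Coordinates}

Let $G_1\subset G_2$ be the connected subgroups containing $G_0$ whose orbits through $o$ are the generator and the leaf $\Sigma$ of $\D$. Generators are closed subsets by (L1), so $G_1$ is closed. The subgroup $G_2$ has codimension one. If it were not closed, it would be dense and hence normal; but normal connected Lie subgroups of a simply connected group are closed.

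Hence the leaf space $G/G_2$ is $\R$, and $\Sigma$ is simply connected. The space $Q=G_2/G_1$ of generators of $\Sigma$ is simply connected too. As $\Sigma$ is totally geodesic, $g$ induces a $G_2$-invariant Riemannian metric $\gamma$ on $Q$.

Take an element $\Xi$ of the Lie algebra of $G$ that is not tangent to $G_2$. The map $(u,q)\mapsto\exp(u\Xi)q$ identifies $\R\times\Sigma$ with an open union of leaves $M'\subset M$. The field $k=\nabla u$ spans $L$ and satisfies $\nabla_kk=0$. We choose the sign of $\Xi$ so that $k$ is past directed. Choose a section of $\Sigma\to Q$, and let $v$ be the parameter of $k$ measured from it. On $M'$,
\begin{equation}\label{kundt}
g=2\,du\,(dv+W)+H\,du^2+\gamma,\qquad k=\partial_v.
\end{equation}
Here $W$ and $H$ are a $1$-form and a function on $Q$. They may depend on $v$, but not on $u$.

Define a character $\chi:G_2\to\R_+$ by $b^*du=\chi(b)\,du$ along $\Sigma$. The group $G_1$ acts transitively on its generator by maps $v\mapsto\chi(b)^{-1}v+\mathrm{const}$. So on each generator $v$ ranges over $\R$ or over a half-line, and it ranges over $\R$ if $\chi(G_1)=1$. Reversing time if necessary, we assume that the range always contains $[0,\infty)$.

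\subsection{The line field is parallel}

We have $\Hess u=\frac12L_kg=du\otimes\beta+\beta\otimes du$, where $\beta=\frac12\partial_vW+\frac14\partial_vH\,du$. Hence $\Box u=0$ and
$$
\Ric(k,\cdot)=\dv\Hess u=L_k\beta+(\dv\beta)\,du.
$$
This form vanishes on $k$, so it vanishes by Lemma \ref{lem:ric}. Its restriction to $\D$ gives $\partial_v^2W=0$, so $h=\partial_vW$ is a $1$-form on $Q$. The vector dual to $h$ in $M$ is $h^i\partial_i-\gamma(h,W)\partial_v$. Thus $\dv\beta=\frac12(\dv_\gamma h-|h|^2)+\frac14\partial_v^2H$, and we obtain
\begin{equation}\label{WH}
W=W_0+vh,\qquad H=\tfrac12\bigl(|h|^2-\dv_\gamma h\bigr)v^2+2av+H_0,
\end{equation}
with $W_0$, $a$, $H_0$ defined on $Q$. For such metrics the standard formula for the Ricci tensor \cite{PZ} reads
\begin{equation}\label{ricQ}
\Ric|_{\D}=\Ric^\gamma+\tfrac12L_h\gamma-\tfrac12h\otimes h.
\end{equation}
The right side is familiar from extremal horizons \cite[(5)]{KWW}.

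\begin{lemma}\label{lem:h}
$Q=\R^m\times N$ with $N$ compact and homogeneous, and $h=0$.
\end{lemma}
\begin{proof}
We have $\nabla_Yk=\frac12h(Y)k$ for $Y$ tangent to $\Sigma$, and $G_2$ multiplies $k|_\Sigma$ by constants. So $h$ is $G_2$-invariant, and $|h|$ and $\dv_\gamma h$ are constant. By Lemma \ref{lem:ric} and \eqref{ricQ}, Th.~\ref{th:KWW} applies. The factor $N$ is homogeneous by uniqueness of the de Rham decomposition. It is compact, because a noncompact homogeneous Riemannian manifold contains a line. Integration over $N$ gives $\dv_\gamma h=0$.

Suppose that $h\neq0$. Consider the lightlike curve $c(u)=(u,v(u),x(u))$ with $\dot x=-v\,h$. It is future directed, and $x(u)$ stays in one compact slice $N_0\cong N$. By \eqref{kundt} and \eqref{WH}, the equation $g(\dot c,\dot c)=0$ reads
$$
2\dot v=\bigl(2-\tfrac12-1\bigr)|h|^2v^2+O(v),\qquad v\ge1.
$$
If $v(0)$ is large, then $v\to+\infty$ as $u$ tends to a finite value $u_*$. So $c$ leaves every compact subset of the closed slab $[0,u_*]\times\Sigma$.

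On the other hand, $-\partial_v$ is future directed. Thus $c$ lies in $J^+(c(0))\cap J^-(C)$, where $C=[0,u_*]\times\{0\}\times N_0$. This set is compact by (L1), a contradiction.
\end{proof}

Consequently $\Ric^\gamma\ge0$, $W=W_0$, and $\nabla k=a\,du\otimes k$. The line field $L$ is parallel, and its curvature $da\wedge du$ is a $G$-invariant form. With $F=dW$, $F_{ij}=\partial_iW_j-\partial_jW_i$, the mixed Ricci components are \cite{GaL}
\begin{equation}\label{mixed}
\Ric(\partial_u,\partial_i)=\partial_ia+\tfrac12\nabla^jF_{ij}.
\end{equation}

\subsection{The parallel vector field}

We say that a tensor $T$ on $Q$ has \emph{weight} $j$ if $b^*T=\chi(b)^{-j}T$ for all $b\in G_2$. For example, $da$ has weight $1$. There are three cases.
\begin{itemize}
\item[(I)] $\chi(G_1)\neq1$. The group $G_1$ fixes a point of $Q$ and preserves norms there. So all tensors of nonzero weight vanish.
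\item[(II)] $\chi(G_2)=1$. Then the leaf space has a nonzero $G$-invariant $1$-form, whose value on $\Xi$ is constant. Hence $M'=M$ and $du$ is $G$-invariant. Tensors of any weight have constant norm.
\item[(III)] $\chi(G_1)=1$ and $\chi(G_2)\neq1$. The function $bG_1\mapsto-\ln\chi(b)$ on $Q$ has a nonzero invariant differential. It has zero Hessian, by the Bochner formula and $\Ric^\gamma\ge0$. So it equals $\mu y$, where $\mu>0$ and $y$ is a Cartesian coordinate on $\R^m$. Functions of weight $j$, in particular norms of tensors of weight $j$, are constant multiples of $e^{j\mu y}$.
\end{itemize}

\begin{lemma}\label{lem:a}
The function $a$ is constant.
\end{lemma}
\begin{proof}
In case (I), $da=0$. In case (II), $k$ is $G$-invariant, hence so is $a$.

In case (III), $\partial_ya$ has weight $1$. So $a=ce^{\mu y}+a_0$, where $a_0$ does not depend on $y$. The form $da_0$ has weight $1$ and its norm does not depend on $y$, so $da_0=0$. By \eqref{ricQ}, $\Ric(\partial_i,\partial_i)=0$ for the Euclidean directions $\partial_i$, so \eqref{mixed} vanishes for them by Lemma \ref{lem:ric}. Hence the divergence-free field $\nabla_jF^{ij}\partial_i$ has $\R^m$-component $-2\nabla a$. Integrating its divergence over a slice $N$, we get $c\mu^2=0$.
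\end{proof}

\begin{proof}[Proof of Th.~$\ref{th:par}$]
By Th.~\ref{th:split} and Propositions \ref{pr:Z} and \ref{pr:inf}, item (1) holds unless $Z$ is finite and nonempty. In that case the parallel line field $L$ is flat by Lemma \ref{lem:a}. Since $M$ is simply connected, $L$ has a nonzero parallel section. Its wave fronts are isometric to $Q$, and item (2) follows from Lemma \ref{lem:h}.
\end{proof}

\section{Ricci-flat spacetimes}\label{sec:vac}

Now let $\Ric=0$. Suppose first that there is a parallel timelike field. The span $E$ of all parallel fields is then a Lorentzian, flat, parallel and $G$-invariant distribution. The leaves of $E^\perp$ are Ricci-flat homogeneous Riemannian manifolds, so $M$ is flat by Th.~\ref{th:AK}.

Otherwise we are in the setting of Sec.~\ref{sec:fin}. By \eqref{ricQ} and Th.~\ref{th:AK}, $Q=\R^m$ with $m=n-2$. By \eqref{mixed}, $F$ is closed and coclosed, so its components are harmonic.

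Let $\theta$ be the parallel $1$-form on $M$ that equals $du$ along $\Sigma$. The group $G$ multiplies $\theta$ by a character extending $\chi$. The bundle $\D/L$ has a metric connection, and along $\Sigma$ the fields $\partial_1,\dots,\partial_m$ form a parallel frame of it. The curvature tensor vanishes if one argument is in $L$ or if all four are in $\D$. So for $Y\in\D/L$ the skew operator
$$
T_Y=R(\nu,Y)|_{\D/L},\qquad\theta(\nu)=1,
$$
does not depend on $\nu$. On $\Sigma$ we have $\langle T_{\partial_i}\partial_j,\partial_l\rangle=-\frac12\partial_iF_{jl}$. Thus $T$ is a tensor of weight $1$ on $Q$ with harmonic components.

\subsection{The action}

Consider a metric \eqref{kundt} with $\gamma=|dx|^2$, in which $v$ ranges over $\R$ and $W$, $H$ do not depend on $v$. For a path $x:[u_0,u_1]\to\R^m$ put
$$
\A(x)=\int_{u_0}^{u_1}\bigl(|\dot x|^2+2W(\dot x)+H\bigr)\,du.
$$
The path has a future directed lightlike lift along which $v$ changes by $-\A(x)/2$. This gives a necessary condition, valid also when $H$ depends on $u$:
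\begin{equation}\label{bdd}
\text{under global hyperbolicity, $\A$ is bounded below on paths with $x(u_0)=x(u_1)=0$.}
\end{equation}
Otherwise $J^+(u_0,0,0)\cap J^-(u_1,0,0)$ would contain the points $(u_1,v,0)$ for all $v\ge0$.

\subsection{Reduction to plane waves}

\begin{lemma}\label{lem:T}
$T=0$.
\end{lemma}
\begin{proof}
In case (I) this follows from the weight.

\emph{Case} (II). The tensor $T$ is bounded and harmonic, hence constant. By homogeneity $\nabla_YT=0$ on $M$ for all $Y\in\D$. So $T'=\nabla_\nu T$ does not depend on $\nu$, and it has constant norm on $\Sigma$. By the Ricci identity, $\nabla_{\partial_i}T'=-T_{\partial_i}\cdot T$ on $\Sigma$, where the dot is the action of skew operators on tensors. The right side is constant. An affine function of constant norm is constant, so $T_X\cdot T=0$, that is,
$$
[T_X,T_Y]=T_{T_XY}.
$$
Hence $E_0=\{Y\mid T_Y=0\}$ and $E_1=E_0^\perp$ are invariant under all $T_X$, and $T_XY+T_YX\in E_0$. So the form $\langle T_XY,Y'\rangle$ is totally skew on $E_1$. Its cyclic sum is zero by the first Bianchi identity, so it vanishes on $E_1$. The same identity shows that it vanishes for $Y,Y'\in E_0$. Thus $T=0$.

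\emph{Case} (III). Adding to $\Xi$ an element tangent to $G_2$, we may assume that it preserves $\theta$. Then $du=\theta$, $a=0$ and $H=H_0$. The range of $v$ is $\R$, so \eqref{bdd} applies. Changing the section adds an exact form to $W$, so we may assume that $W_i(x)x^i=0$. The equation $\Ric(\partial_u,\partial_u)=0$ reads
$$
\Delta H=\tfrac12F_{ij}F_{ij}.
$$
Suppose that $T\neq0$, so that $|\nabla F|=c_0e^{\mu y}$ with $c_0>0$. Let $B_r$ be the ball of large radius $r$ centred at $0$. Below, $c$ and $C$ are positive constants independent of $r$. On $B_r$ we have $|F|\le Ce^{\mu r}$. Hence the mean of $H$ over any ball $B_s$ with $s\le r$ is at most $Cr^2e^{2\mu r}$.

Solve the Neumann problem $\Delta\psi=\dv W$ in $B_r$ with zero normal derivative, and put $V=W-\nabla\psi$. This field is divergence-free and tangent to $\partial B_r$. Its components are harmonic, since $F$ is coclosed. Write $\partial_iV_j=e_{ij}+\frac12F_{ij}$ with $e$ symmetric, and put $f=|V|^2-H$. Then
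$$
\Delta f=2|e|^2,\qquad\partial_lF_{ij}=2(\partial_ie_{jl}-\partial_je_{il}).
$$
Apply the interior gradient estimate for the harmonic tensor $e$ on the unit ball centred at the point $y=r-2$ of the $y$-axis. It gives $\int_{B_{r-1}}\Delta f\ge ce^{2\mu r}$. So the spherical mean of $f$ is nondecreasing in the radius, with derivative at least $cr^{1-m}e^{2\mu r}$ on $[r-1,r]$. Since $f(0)\ge-H(0)$, the mean of $f$ over $B_r$ is at least $cr^{-m}e^{2\mu r}-C$.

For $z\in B_r$ define a path on $[0,3]$ as follows. Go radially from $0$ to $z$ at constant speed in time $\delta=e^{-\mu r}$. Follow the flow of $-V$ for time $1$, arriving at $z'$. Return radially to $0$ in time $\delta$, and stay there. The term $W(\dot x)$ vanishes on the radial parts. On the middle part the integrand of $\A$ is $-f+2\,d\psi(\dot x)$.

The flow preserves $B_r$ and its volume, so $\psi(z')-\psi(z)$ has mean zero. Thus the mean of $\A$ over $z\in B_r$ is at most
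$$
2r^2/\delta+C\delta r^2e^{2\mu r}-cr^{-m}e^{2\mu r}+C\le Cr^2e^{\mu r}-cr^{-m}e^{2\mu r}.
$$
This tends to $-\infty$, contrary to \eqref{bdd}.
\end{proof}

So $R(\D,\D)=0$, that is, $M$ is a pp-wave. The local content of the next lemma is known from \cite{GL,BO}, and global coordinates are constructed in \cite{HMZ}. In our setting there is a short direct proof.

\begin{lemma}\label{lem:pw}
If $M$ is not flat, then it is a space $\PW(A,B)$ or a plane wave with $I=\R$ and $\Pi(u)=e^{uA}Be^{-uA}$. In both cases $A=-A^T$, $B=B^T\neq0$ and $\tr B=0$.
\end{lemma}
\begin{proof}
The curvature is determined by the symmetric tensor $S(Y,Y')=g(R(Y,\nu)\nu,Y')$ on $\D/L$. It is invariant under the local flow of the parallel field, so it descends to a tensor of weight $2$ on $Q$. It is traceless, and $\partial_iS_{jl}$ is totally symmetric by the second Bianchi identity. Hence its components are harmonic.

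In case (I), $S=0$. In case (III), $S_{yy}$ is a harmonic multiple of $e^{2\mu y}$, so it vanishes. Then $\partial_y^2S_{ij}=\partial_i\partial_jS_{yy}=0$, and $S$ grows at most linearly in $y$. As $|S|$ is a multiple of $e^{2\mu y}$, again $S=0$.

So we are in case (II). The coordinates $(u,v,x)\in\R^n$ cover $M$, and $S$ is constant by Liouville's theorem. Since $F$ is constant, we can choose the section so that $W=\langle Ax,dx\rangle$ with $A$ skew. Then $S$ differs from $-\frac12\Hess H_0$ by a constant matrix, so $H_0$ is a polynomial of degree at most two. Thus
$$
g=2\,du\,(dv+av\,du)+|dx+Ax\,du|^2+\bigl(\langle Bx,x\rangle+l(x)\bigr)du^2
$$
with $l$ affine. Rescaling $u$ and $v$, we may assume that $a=0$ or $a=-1$. Take $e^{uA}x$ as the new $x$. If $a=-1$, take also $e^u$ and $e^{-u}v$ as the new $u$ and $v$. We obtain the stated metrics, up to terms affine in $x$ in the coefficient of $du^2$. The linear term is removed by a map of the form \eqref{heis} in which $\xi$ solves an inhomogeneous linear equation on $I$. The remaining term is removed by adding a function of $u$ to $v$.
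\end{proof}

\subsection{Globally hyperbolic plane waves}

The obstruction in the following lemma goes back to Penrose \cite{Pe}.

\begin{lemma}\label{lem:GH}
A plane wave \eqref{pw} is globally hyperbolic iff $\A(x)=\int_I\bigl(|\dot x|^2+\langle\Pi x,x\rangle\bigr)du\ge0$ for all compactly supported $x\in H^1(I,\R^{n-2})$.
\end{lemma}
\begin{proof}
If $\A(x)<0$, the multiples of $x$ contradict \eqref{bdd}.

Conversely, let $\A\ge0$ and $[u_0,u_1]\subset I$. Suppose that $\A(x)=0$ for some $x\in H^1_0[u_0,u_1]$. Its extension by zero minimizes $\A$, so it solves $\ddot x=\Pi x$ on $I$, and therefore $x=0$. Being a compact perturbation of the Dirichlet integral, $\A$ is thus coercive on $H_0^1[u_0,u_1]$.

A timelike curve from $p$ to $q$ can be parametrized by $u$, and then $2\dot v\le-|\dot x|^2-\langle\Pi x,x\rangle$. So its action is at most $2(v(p)-v(q))$. By coercivity, $x$ is bounded in $H^1$ uniformly over such curves. Integrating the inequality for $\dot v$ from each endpoint bounds $v$ as well. Hence $I^+(p)\cap I^-(q)$ is relatively compact.

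Near any compact set the function $Cu-v$ has timelike gradient for large $C$. So no future or past inextendible nonspacelike curve stays in a compact set. These two properties are equivalent to global hyperbolicity \cite[Cor.~3.3]{Mi}.
\end{proof}

\begin{proof}[Proof of Th.~$\ref{th:vac}$]
For $\PW(A,B)$, the substitution $u=e^t$, $x=e^{t/2}e^{tA}\xi(t)$ gives
$$
\A=\int_\R\Bigl(|\dot\xi+A\xi|^2+\bigl\langle(B+\tfrac14)\xi,\xi\bigr\rangle\Bigr)dt.
$$
By the Fourier transform and Lemma \ref{lem:GH}, $\PW(A,B)$ is Ricci-flat and globally hyperbolic iff \eqref{ineq} holds.

For the wave with $I=\R$ in Lemma \ref{lem:pw}, the substitution $x=e^{uA}\xi$ gives in the same way the condition $(\omega-iA)^2+B\ge0$ for all $\omega$. Let $e_j$ be a unitary eigenbasis of $iA$. Taking for $\omega$ the eigenvalue of $e_j$, we get $e_j^*Be_j\ge0$. These numbers add up to $\tr B=0$, so they vanish. Then $e_j$ lies in the kernel of the corresponding semidefinite matrix, whence $Be_j=0$. So $B=0$, and this wave does not occur.

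Finally, by Th.~\ref{th:DI} the flat spaces are $\R^n_1$ and $\PW(0,0)$.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}
Consider the three model problems of \cite{Sa}. Problem $P_3$, with $K=0$, is $\PW(0,0)$ for $n=2$. Problem $P_1$, with $K<0$, satisfies \eqref{sec} but is not globally hyperbolic. Problem $P_2$, with $K>0$, is globally hyperbolic and has $\Ric(X,X)=0$ for lightlike $X$, but violates \eqref{sec}. Neither $P_1$ nor $P_2$ has a nonzero parallel vector field. So global hyperbolicity cannot be dropped from Th.~\ref{th:par}, and \eqref{sec} cannot be replaced by the null energy condition.
\end{example}

\begin{example}
Let $n=4$. Let $A$ have eigenvalues $\pm i\alpha$ and let $B$ have eigenvalues $\pm b$, with $\alpha,b\ge0$. Condition \eqref{ineq} says that $b^2\le\bigl((\omega-\alpha)^2+\frac14\bigr)\bigl((\omega+\alpha)^2+\frac14\bigr)$ for all $\omega$. Equivalently,
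$$
b\le\alpha^2+\tfrac14\quad\text{if }\alpha\le\tfrac12,\qquad\qquad b\le\alpha\quad\text{if }\alpha\ge\tfrac12.
$$
For $b>0$ these spaces are not flat, so they have no parallel timelike field (see the beginning of Sec.~\ref{sec:vac}). Thus item (2) of Th.~\ref{th:par} cannot be omitted.
\end{example}

\begin{example}
Let $\omega_1=dx/y$ and $\omega_2=dy/y$ on $\Aff$. Let $\sigma_i$ be left-invariant forms on $\mathrm{SU}(2)$ with $d\sigma_1=-\sigma_2\wedge\sigma_3$ and cyclically. On $\Aff\times\mathrm{SU}(2)$ take the left-invariant metric
$$
-\omega_1^2+\omega_2^2+\sigma_1^2+\sigma_2^2+2(\sigma_3+\omega_1)^2.
$$
It is Ricci-flat: up to scale, it is the near-horizon geometry of the extremal five-dimensional Myers--Perry black hole with equal angular momenta \cite{KL}. It fibres over the problem $P_1$ with spacelike fibres. Hence $x$ has timelike gradient, and the spacetime is stably causal. It is diffeomorphic to $\R^2\times S^3$, so it is not a plane wave. Thus stable causality, unlike global hyperbolicity, does not force a simply connected Ricci-flat homogeneous spacetime to be a plane wave. This example has $h\neq0$, the possibility excluded in Lemma \ref{lem:h}.
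\end{example}

\end{document}
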